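# Exact Sample Size Thresholds for Sparse High–Dimensional Data using Self–Weighted Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh and Dey proposed a Bayesian adaptive lasso whose coefficient estimates serve as their own weights, and left the choice of its hyper–parameters open. We determine how many observations this idea needs. For a Gaussian design with $p$ predictors, noise variance $\sigma^2$ and $s=o(p)$ non–zero coefficients $|\beta_1|\ge\cdots\ge|\beta_s|$, the threshold is
$$\max_{k\le s}\Big\{k+2\log(p/s)\,\frac{\sigma^2+\beta_k^2+\cdots+\beta_s^2}{\beta_k^2}\Big\}.$$
It is attained by a geometric schedule for the hyper–parameters, and it can be as small as $(1+o(1))s$. We also prove an unconditional matching lower bound for all *local* procedures that use at most $s(p/s)^{o(1)}$ predictors. This class is defined by two axioms, and it contains reweighted lassos, greedy methods, coordinate descent and spike–and–slab Gibbs samplers. Both results extend to generalized linear models, where the threshold is governed by the Fisher information of a smoothed likelihood.

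KEY WORDS: Adaptive lasso; Bregman divergence; Computational lower bound; Phase transition; Reweighted $\ell_1$ minimization.

## 1 Introduction

Consider the linear regression model
$$y=X\beta^*+\sigma\epsilon, \tag{1}$$
where the $n\times p$ matrix $X$ and the vector $\epsilon$ have independent $\mathrm N(0,1)$ entries, and $\sigma\ge0$. The vector $\beta^*$ has support $S$ of size $s$, and predictors outside $S$ are called null. Unless stated otherwise, we label the predictors so that $S=\{1,\ldots,s\}$ and $|\beta_1^*|\ge\cdots\ge|\beta_s^*|>0$. Put $L=\log(p/s)$. All limits are taken as $L\to\infty$, with $n,s,\sigma$ and $\beta^*$ free to vary, and "with high probability" means with probability tending to one.

The adaptive lasso (Zou, 2006) takes its weights from a pilot estimator. Goh and Dey removed the pilot by giving each penalty parameter a gamma prior. When $\sigma=1$, and in the limit where their smooth GD prior becomes the Laplace prior, the posterior is
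$$\pi(\beta,\lambda|y)\propto\exp\Big\{-\tfrac12\|y-X\beta\|^2\Big\}\prod_{j=1}^p\lambda_j^{a}\exp\{-\lambda_j(b+|\beta_j|)\}. \tag{2}$$
Maximizing over $\lambda$ gives $\lambda_j=a/(b+|\beta_j|)$, and maximizing over $\beta$ is a weighted lasso. Goh and Dey found numerically that self–weighting outperforms the adaptive lasso, extended it to Bregman divergence likelihoods, and asked how to choose $(a,b)$. The same weights occur in the reweighted $\ell_1$ method of Candès et al. (2008) and in Armagan et al. (2013).

Existing theory does not say how large the gain can be. Without noise, $\ell_1$ minimization needs about $2sL$ observations whatever the magnitudes are (Donoho and Tanner, 2009). Oracle results for multi–stage and path–following methods (Zhang, 2013; Fan et al., 2014; Wang et al., 2014) assume conditions under which the lasso already estimates well. Khajehnejad et al. (2011) proved a strict but non–sharp improvement for a two–step method. Morita et al. (2026) studied the logarithmic penalty by statistical–physics methods when $s$ is proportional to $p$.

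Other algorithms are known to benefit from unequal magnitudes. Fletcher et al. (2012) and Joseph and Barron (2014) use prior knowledge of the magnitudes, and Wen et al. (2020) give sufficient conditions for orthogonal matching pursuit. Takeuchi (2024) found the exact threshold of Bayesian message passing for independent coefficients with a known law, when $n$ is of order $sL$. Evidence for computational barriers comes from the overlap gap property (Gamarnik and Zadik, 2022), from low–degree tests (Bandeira et al., 2022), and from first–order methods with a bounded number of steps (Celentano et al., 2020).

In this paper, we give a threshold for each individual signal:
$$n^*=\max_{1\le k\le s}\Big\{k+\frac{2LV_k}{\beta_k^{*2}}\Big\},\qquad V_k=\sigma^2+\sum_{j=k}^s\beta_j^{*2}. \tag{3}$$
The ratio in (3) is familiar from successive cancellation. Once the larger coefficients are fitted, predictor $k$ has a squared $z$–score of about $(n-k)\beta_k^{*2}/V_k$, and about $s$ null predictors reach the level $2L$. We prove that self–weighting succeeds above $n^*$ with no knowledge of the magnitudes. We also prove that no procedure in a large axiomatic class succeeds below it.

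The paper is organized as follows. Section 2 gives the algorithms, and Section 3 their oracle properties. Section 4 contains the lower bound. Section 5 treats generalized linear models. Examples are in Section 6 and concluding remarks in Section 7. All proofs are in the Appendix.

## 2 Annealing the Hyper–Parameters

Fix $q\in(0,1)$ and $\kappa\in(0,1]$. For integers $t$, put
$$\theta_t=q^t,\qquad a_t=n\kappa\theta_t^2,\qquad b_t=\kappa\theta_t.$$
We make one round of conditional maximization of (2) for each pair $(a_t,b_t)$. When a minimizer is not unique, we take the one of least Euclidean norm.

**Algorithm 1** (Annealed self–weighting)**.** *Set $\hat\beta^{(t)}=0$ for all $t$ with $n\theta_t\ge\|X^{\mathrm T}y\|_\infty$.*

1. *Update*
$$\hat\lambda_j^{(t)}\leftarrow\frac{a_t}{b_t+|\hat\beta_j^{(t-1)}|},\qquad \hat\beta^{(t)}\leftarrow\arg\min_\beta\Big\{\tfrac12\|y-X\beta\|^2+\sum_j\hat\lambda_j^{(t)}|\beta_j|\Big\}. \tag{4}$$
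2. *Repeat up to a step $T$.*

A predictor is *used* once it has received a non–zero coefficient. Unused predictors all have the penalty $n\theta_t$. To remove the remaining shrinkage, we finish with the capped weights of Zhang (2013).

**Algorithm 2** (Debiasing)**.** *Start from $\hat\beta^{(T)}$.*

1. *Set $\hat\lambda_j\leftarrow n\theta_T\mathbf 1\{|\hat\beta_j|\le\theta_T\}$ and update $\hat\beta$ as in (4).*
2. *Repeat until $\hat\beta$ does not change.*

## 3 Oracle Properties

Let $\beta^o$ denote the least squares estimator on the true support.

**Theorem 1** (Achievability)**.** *Fix $\gamma\in(0,1]$, put $q=(1+\gamma)^{-1/12}$ and $K=4800/\gamma^2$, and fix $\kappa$ below a constant that depends only on $\gamma$. Suppose that $n\ge(1+\gamma)n^*$.*

*(a) There is an integer $T$ such that*
$$q^{-3}\sigma\sqrt{2L(n-s)}/n\le\theta_T\le q(1-s/n)|\beta_s^*|. \tag{5}$$
*For any such $T$, with high probability, at most $s/L^2$ null predictors are used up to step $T$, and the support of $\hat\beta^{(T)}$ misses $O(sL^{-3/4})$ elements of $S$. If $\sigma=0$, then with high probability $\hat\beta^{(t)}\to\beta^*$ as $t\to\infty$.*

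*(b) If $K\sigma\sqrt{(\log p)/n}\le\theta_T\le|\beta_s^*|/K$, then with high probability Algorithm 2 terminates at $\beta^o$ after $O(\log n)$ steps.*

The constants $q$ and $\kappa$ depend only on the margin $\gamma$. For $\sigma>0$, the step $T$ in (b) can be chosen from $\sigma,n,p$ alone, and the condition on $|\beta_s^*|$ is of the usual order. At termination, the conditional log posterior is quadratic in the selected coefficients. Its Laplace approximation on the selected model is therefore $\mathrm N(\beta^o_S,\sigma^2(X_S^{\mathrm T}X_S)^{-1})$, and the resulting credible intervals have asymptotically exact coverage.

Repeated reweighting is essential. Call a sequence of weighted lasso fits a *reweighting scheme* if it satisfies two conditions. First, the unused predictors share a common penalty in $(0,\infty]$ at each step. Second, the penalties and the response of each fit are functions of $y$, the earlier fits and the used columns. The adaptive lasso with a lasso pilot is a scheme with two steps.

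**Proposition 1.** *Suppose that $s\to\infty$, $n\ge s$ and $nD\le sL/36$. With high probability, every reweighting scheme with $D$ steps uses at most half of the true predictors.*

Thus a bounded number of reweightings needs order $sL$ observations for every signal, whereas $n^*$ can be of order $s$ (Section 6).

## 4 A Lower Bound for Local Procedures

A *procedure* takes a set $G\subset\{1,\ldots,p\}$ of available predictors and the data $(y,X_G)$. It returns a working set $W(G)\subset G$, which represents all predictors that it ever uses. It is *local with budget $N$* if, almost surely and for all $G$, we have $|W(G)|\le N$ and the following properties hold.

P1. If $W(G)\subset G'\subset G$, then $W(G')=W(G)$.

P2. If $i,j\notin G$ and $W(G\cup\{i\})=W(G\cup\{j\})=W(G)$, then $W(G\cup\{i,j\})=W(G)$.

In words, deleting unused predictors changes nothing, and two predictors that are ignored separately are also ignored together. These are essentially the axioms of a violator space (Gärtner et al., 2008). A randomized procedure is local if it is local for each value of its random numbers. There is no restriction on running time.

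P1 and P2 are immediate when each unused predictor is tested on its own against the current state, either by a threshold or by a ranking. This covers marginal screening, orthogonal matching pursuit, stepwise regression, iterative hard thresholding, and sparse coordinate descent from zero. It also covers the Gibbs sampler for a product point–mass mixture prior, started at the empty model. Each method is stopped when its budget is spent.

**Lemma 1.** *A reweighting scheme with $D$ steps is local with budget $nD$.*

Best subset selection violates P2, because it can discover many predictors at once. The next lemma shows that a local procedure cannot do this.

**Lemma 2.** *Let $W$ satisfy P1 and P2, and let $G_0$ and $G_1$ be disjoint. If $|W(G_0\cup G_1)\cap G_1|\ge m\ge1$, then some $B\subset G_1$ with $m\le|B|\le2m$ satisfies $B\subset W(G_0\cup B)$.*

Hence a successful local procedure also finds a small group of true predictors when the other weak true predictors are withheld. Below $n^*$, this is statistically impossible.

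**Theorem 2** (Barrier)**.** *Fix $\gamma\in(0,1)$. Let $\beta^\circ$ be $s$–sparse and ordered, with threshold $n^*$, and let $k$ attain the maximum in (3). Suppose that $n^*/L\to\infty$ and $s\le n\le(1-\gamma)n^*$.*

*For every local procedure with budget $N\le s(p/s)^{\gamma/4}$, there is a vector $\beta^*$ with the following properties. It is obtained by permuting the coordinates of $\beta^\circ$ and multiplying each by a factor within $1\pm L^{-1/8}$. Under $\beta^*$, with high probability, $W(\{1,\ldots,p\})$ contains at most $s/L^3$ of the predictors that carry $\beta_k^\circ,\ldots,\beta_s^\circ$.*

The perturbation changes $n^*$ by a factor $1+o(1)$. It excludes procedures that have the exact values of the large coefficients built in.

Suppose that $4L\sigma^2\le\gamma n\beta_s^{\circ2}$, which is weaker than the condition in Theorem 1(b). Since $2LV_k/\beta_k^{\circ2}=n^*-k\ge\gamma n$, we get
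$$s-k+1\ge(V_k-\sigma^2)/\beta_k^{\circ2}\ge\gamma s/(4L).$$
The procedure therefore misses almost all of these $s-k+1$ predictors. Also $n=O(sL)$ in this case, so the theorem applies to every reweighting scheme with at most $(p/s)^{\gamma/5}$ steps. In particular, no schedule of hyper–parameters of that length improves on Algorithm 1. The barrier is computational, since for $\sigma=0$ exhaustive search succeeds with $s+1$ observations.

## 5 Extensions of the Likelihood Function

Now let $y_i|x_i\sim f(\cdot|x_i^{\mathrm T}\beta^*)$ independently, with the same design. The fixed kernel $f$ may be any Bregman likelihood $f(y|\eta)\propto\exp\{-\mathrm{BD}_\phi(y,h(\eta))\}$, or any other conditional law.

Let $U$ and $\xi$ be independent standard normal variables, and let $Y|U,\xi\sim f(\cdot|U)$. For $\mu\in[-1,1]$ and $v=1-\mu^2$, put
$$U_\mu=\mu U+\sqrt v\,\xi,\qquad Z_\mu=\sqrt v\,U-\mu\xi .$$
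For $v>0$, define
$$I(v)=v^{-1}E\big[\{E(Z_\mu|Y,U_\mu)\}^2\big],\qquad \sigma_f^2(v)=1/I(v)-v.$$
This $I(v)$ is the average Fisher information for $\eta$ in the smoothed likelihood $Ef(y|\eta+\sqrt v\,\xi)$. In model (1), it equals $1/(\sigma^2+v)$. Our assumptions are as follows.

A1. $\|\beta^*\|=1$, so that the known signal strength is absorbed into the link.

A2. $s\to\infty$, and $C_0^{-1}\le s\beta_j^{*2}\le C_0$ for $j\le s$, where $C_0$ is fixed.

A3. $I(1)>0$.

A3 holds whenever $Y$ and $U$ are correlated, as in logistic, probit and Poisson regression.

We reduce the problem to a linear one through the Fisher scoring response of the smoothed likelihood, as in the output step of Rangan (2011). The next lemma provides bounded versions of this response, which depend only on $f$ and $\delta$.

**Lemma 3.** *Under A3, $\sigma_f^2$ is nondecreasing and extends continuously to $[0,1]$. For each $\delta>0$, the following also hold.*

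*(i) There is a bounded function $g_*$ with $E\{Ug_*(Y)\}=1$ and $Eg_*(Y)^2\le1+\sigma_f^2(1)+\delta$.*

*(ii) There are $\eta_0>0$ and a piecewise constant rule $\hat\mu\mapsto g_{\hat\mu}$, taking finitely many values, such that each $g_{\hat\mu}(y,u)$ is bounded and uniformly Lipschitz in $u$. Whenever $|\hat\mu-\mu|\le\eta_0$, the variable $g=g_{\hat\mu}(Y,U_\mu)$ satisfies*
$$\{E(U_\mu g)-\mu\}^2+\{E(Z_\mu g)-\sqrt v\}^2\le\delta^2,\qquad Eg^2\le1+\sigma_f^2(v)+\delta. \tag{6}$$

**Algorithm 3.** *Run Algorithm 1 with $y$ replaced at step $t$ by the following response $\tilde y^{(t)}$.*

1. *If $\hat\beta^{(t-1)}=0$, set $\tilde y_i^{(t)}=g_*(y_i)$.*
2. *Otherwise set $u=X\hat\beta^{(t-1)}/\|\hat\beta^{(t-1)}\|$, $\hat\mu=u^{\mathrm T}g_*(y)/n$ and $\tilde y_i^{(t)}=g_{\hat\mu}(y_i,u_i)$.*

Put $v_k=\sum_{j\ge k}\beta_j^{*2}$. Let $k^*(x)$ be the largest $k\in\{0,\ldots,s\}$ such that
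$$\frac{2L}{\beta_j^{*2}I(v_j)}\le x\quad\text{for all }j\le k.$$

**Theorem 3** (Generalized linear models)**.** *Assume A1–A3, fix $\gamma\in(0,1)$, and put $q=(1+\gamma)^{-1/12}$.*

*(a) Fix $\kappa$ sufficiently small, and then $\delta$ sufficiently small. With high probability, the support of some iterate of Algorithm 3 contains all but $\delta s$ of the first $k^*(n/(1+\gamma))$ predictors, and at most $s/L^2$ null predictors are used up to that step.*

*(b) For every local procedure with budget $N\le s(p/s)^{\gamma/4}$, there is a permutation of the coordinates of $\beta^*$ under which, with high probability, the working set contains at most $k^*(n/(1-\gamma))+o(s)$ true predictors.*

## 6 Examples

Table 1 evaluates (3) for $\sigma=0$ and $s\to\infty$. If the magnitudes are independent copies of a variable $B>0$, the Glivenko–Cantelli theorem gives
$$n^*\sim2sL\,\sup_{u>0}u^{-2}E\big(B^2\mathbf 1\{B\le u\}\big).$$
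The last row follows by summing a geometric series.

Table 1: Noiseless thresholds. Plain $\ell_1$ minimization needs $2sL$ in every row.

| Non–zero coefficients | $n^*$ |
|---|---|
| Equal magnitudes | $2sL+1$ |
| Uniform | $\approx0.667\,sL$ |
| Normal | $\approx0.428\,sL$ |
| Double exponential | $\approx0.340\,sL$ |
| $\beta_j^*=(p/s)^{-Dj/s}$, $D>0$ | $\le(1+1/D)s+2L$ |

For some signals, self–weighting is optimal among all methods, whatever their cost.

**Corollary 1.** *Suppose that A3 holds, $I$ is bounded and $s\to\infty$. Let $\mathcal I$ be the mutual information between $U$ and $Y$. Define $\beta_k^{*2}=v_k-v_{k+1}$ by*
$$\int_0^{v_k}I=\frac{s+1-k}{s}\int_0^1I.$$
*Take $\gamma,\kappa,\delta$ as in Theorem 3(a), with $2\delta<\gamma$. If $n\ge(1+2\gamma)sL/\mathcal I$, then with high probability an iterate of Algorithm 3 recovers $S$ with at most $2\delta s$ errors. If $n\le(1-\gamma)sL/\mathcal I$, no method does so for all permutations of $\beta^*$.*

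For the Gaussian likelihood, this is the power allocation of Joseph and Barron (2014). For general likelihoods, Barbier et al. (2019) approach the same limit with spatially coupled designs.

## 7 Concluding Remarks

We have determined how much self–weighting can gain, how to choose the hyper–parameters to realize the gain, and why other local methods cannot gain more.

The results have limits. They concern independent Gaussian predictors, and the error terms decay only as powers of $L$. The positive results use the non–smooth limit of the GD prior and do not cover fixed hyper–parameters. Theorem 3 assumes a known signal strength and comparable magnitudes. Finally, the lower bounds do not apply to all polynomial–time algorithms, because methods with dense iterates exceed the budget.

## APPENDIX: PROOFS

We use the bound $\Pr(|Z|\ge x)\le e^{-x^2/2}$ for $Z\sim\mathrm N(0,1)$, and two facts about a $\nu\times d$ standard Gaussian matrix $\Gamma$.

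* If $d\le\nu$, all singular values of $\Gamma$ are within $\sqrt d+x$ of $\sqrt\nu$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
* For a closed subset $\mathcal T$ of the unit sphere and $g\sim\mathrm N(0,I_d)$, we have $\min_{h\in\mathcal T}\|\Gamma h\|\ge\sqrt{\nu-1}-E\max_{h\in\mathcal T}g^{\mathrm T}h-x$ with probability at least $1-e^{-x^2/2}$ (Gordon, 1988).

All solutions of a weighted lasso have the same residual $r$. They satisfy $|X_j^{\mathrm T}r|\le\lambda_j$, with $X_j^{\mathrm T}r=\lambda_j\,\mathrm{sign}(\hat\beta_j)$ when $\hat\beta_j\ne0$.

### Proof of lemma 1

Deleting a predictor with a zero coefficient does not change the least–norm solution. By induction over the steps, deleting unused predictors leaves the whole run unchanged. This gives P1.

Under the hypothesis of P2 with $i\ne j$, the runs on $G$, $G\cup\{i\}$ and $G\cup\{j\}$ coincide. Given $X_G$ and $X\beta^*$, at least one of $X_i$ and $X_j$, say $X_j$, is a nondegenerate Gaussian vector. Hence the inequality $|X_j^{\mathrm T}r|\le\lambda_j$ is almost surely strict at every step of the run on $G$. Adding $j$ to $G\cup\{i\}$ therefore changes nothing.

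Finally, the predictors first used at a given step have $X_j$ or $-X_j$ on one hyperplane $\{x:x^{\mathrm T}r=\lambda\}$ with $\lambda>0$. Almost surely, no such hyperplane contains more than $n$ signed columns. ∎

### Proof of lemma 2

Call $B\subset G_1$ *closed* if $B\subset W(G_0\cup B)$. By P1, $W(G_0\cup B')\cap G_1$ is closed for every $B'\subset G_1$. Let $B$ be a smallest closed set with $|B|\ge m$. For $i\in B$, let $D_i$ consist of those $j\in B\setminus\{i\}$ that are not in $W(G_0\cup B\setminus\{i\})$.

Suppose that $j\in D_i$ and $i\in D_j$, and put $G=G_0\cup B\setminus\{i,j\}$. By P1, $W(G\cup\{i\})=W(G\cup\{j\})=W(G)$. Then P2 gives $W(G_0\cup B)=W(G)$, which is impossible because $B$ is closed. Hence $\sum_i|D_i|\le|B|(|B|-1)/2$. (A similar count is used for interval partitions by Biró et al., 2010.)

For some $i$, the closed set $B\setminus(\{i\}\cup D_i)$ thus has at least $(|B|-1)/2$ elements. Minimality gives $(|B|-1)/2<m$. ∎

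### Proof of lemma 3

Call $g(Y,U_\mu)\in L^2$ *calibrated* if $g-U$ is uncorrelated with $U$ and $\xi$. Equivalently, $E(U_\mu g)=\mu$ and $E(Z_\mu g)=\sqrt v$. For $v>0$, apply the Cauchy–Schwarz inequality to $g-\mu U_\mu$ and $E(Z_\mu|Y,U_\mu)$. It shows that a calibrated function exists only if $I(v)>0$, and that $Eg^2\ge\mu^2+1/I(v)=1+\sigma_f^2(v)$. Equality holds for
$$g=\mu U_\mu+\frac{E(Z_\mu|Y,U_\mu)}{\sqrt v\,I(v)}.$$

Let $|\mu'|<|\mu|$, and let $g'$ be calibrated for $\mu'$. With a new standard normal variable $\xi'$, put $U'=(\mu'/\mu)U_\mu+(1-\mu'^2/\mu^2)^{1/2}\xi'$. Then $g'(Y,U')-U$ is uncorrelated with $U$ and $U'$. It is independent of the Gaussian component orthogonal to them, so it is also uncorrelated with $\xi$. Averaging over $\xi'$ gives a function calibrated for $\mu$ with no larger second moment.

It follows that $I>0$ on $(0,1]$ and that $\sigma_f^2$ is nondecreasing. It is nonnegative because $I(v)\le1/v$, so we may define $\sigma_f^2(0)$ as its limit. At $\mu=\pm1$, there are calibrated functions with second moment arbitrarily close to $1+\sigma_f^2(0)$ or smaller.

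Next, $v-v^2I(v)=E\,\mathrm{Var}(U|Y,U_\mu)$. The law of $(U,Y,U_\mu)$ is continuous in total variation for $|\mu|<1$. Hence the minimum mean squared error for a truncation of $U$ is continuous in $\mu$. Removing the truncation changes this error by a uniformly small amount, so $I$ is continuous on $(0,1]$.

For (i), truncate and rescale the optimal function at $\mu=0$, which depends only on $Y$. For (ii), note that bounded functions that are uniformly Lipschitz in $u$ are dense in $L^2$. At each $\mu$, one of them satisfies (6) strictly. It then satisfies (6) on a neighborhood of $\mu$, by dominated convergence. A finite subcover of $[-1,1]$ and its Lebesgue number give the rule and $\eta_0$. ∎

### Auxiliary lemmas

Put $c=\gamma/10$.

**Lemma 4.** *If $n\to\infty$ and $n\ge(1+\gamma)s$, then with high probability $\|X_S\|\le3\sqrt n$ and*
$$\|Xh\|\ge c\sqrt n\,\|h\|-\sqrt{2L}\,\|h_{S^c}\|_1\quad\text{for all }h\in\mathbb R^p. \tag{7}$$

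*Proof.* The first claim is the singular value bound. For the second, it suffices to consider unit vectors with $\sqrt{2L}\|h_{S^c}\|_1\le c\sqrt n$. As in Chandrasekaran et al. (2012), these satisfy
$$g^{\mathrm T}h\le\Big\{\|g_S\|^2+\sum_{j\notin S}(|g_j|-\sqrt{2L})_+^2\Big\}^{1/2}+c\sqrt n.$$
Since $E(|g_j|-\sqrt{2L})_+^2\le e^{-L}/L$, the right side has mean at most $\sqrt{s(1+1/L)}+c\sqrt n$. Also $\sqrt s\le(1-\gamma/4)\sqrt n$. Gordon's inequality with $x=\gamma\sqrt n/40$ gives $\|Xh\|\ge(\gamma/8-o(1))\sqrt n\ge c\sqrt n$ for all these vectors. ∎

**Lemma 5.** *Assume (7). Let $\tilde y\in\mathbb R^n$, let $\tilde\beta$ be supported on $A\subset S$, and put $\tilde r=\tilde y-X\tilde\beta$. Let $w\in[0,1]^p$ equal one outside $S\cup F$. Suppose that*
$$|F|\le\frac{c^2n}{8L},\qquad\|w_A\|^2\le\frac{c^2n}{32L},\qquad\|\tilde r\|\le\frac{n\theta}{\sqrt{2L}}.$$
*If $\frac12\|\tilde y-X\beta\|^2+n\theta\sum_jw_j|\beta_j|$ is no larger at $\beta$ than at $\tilde\beta$, then*
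$$\|\tilde y-X\beta\|\le\|\tilde r\|+24c^{-1}\sqrt n\,\theta\|w_A\|.$$

*Proof.* Put $\Delta=\beta-\tilde\beta$, $\ell=\sum_{j\notin S\cup F}|\beta_j|$ and $R^2=\|\tilde r\|^2+2n\theta\|w_A\|\|\Delta\|$. The hypothesis gives $\|\tilde y-X\beta\|^2+2n\theta\ell\le R^2$. Therefore
$$\|X\Delta\|\le2R,\qquad\sqrt{2L}\,\ell\le\tfrac12\|\tilde r\|+\tfrac c4\sqrt n\|\Delta\|,\qquad\sqrt{2L}\|\Delta_F\|_1\le\tfrac c2\sqrt n\|\Delta\|.$$
By (7), $\|\Delta\|\le12R/(c\sqrt n)$. Hence $R^2\le R\|\tilde r\|+24c^{-1}\sqrt n\theta\|w_A\|R$. ∎

For Algorithm 1 or 3, let $r_t$ be the residual at step $t$, and let $F_t$ be the set of null predictors used up to step $t$. For a null $j$, let $r_t^{[j]}$ be the residual in the run with $j$ deleted. Write $\hat\lambda^{(t)}=n\theta_tw^{(t)}$, so that
$$w_j^{(t)}=\frac{\kappa\theta_t}{\kappa\theta_t+|\hat\beta_j^{(t-1)}|}.$$

**Lemma 6.** *Let $K_1$ be fixed, and let $Q_t>0$ be deterministic with $\sum_{t\le T}Q_t=O(n)$. Put*
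$$\rho_t=\min\big\{qn\theta_t/\sqrt{2L},\ K_1\theta_t\sqrt{nQ_t}\big\}.$$
*Let $H$ be the set of null $j$ such that $\|r_t^{[j]}\|\le\rho_t$ and $|X_j^{\mathrm T}r_t^{[j]}|\ge n\theta_t$ for some $t\le T$. Then $|H|\le s/L^2$ with high probability. Moreover, if a null $j$ is first used at step $t\le T$ and $\|r_t^{[j]}\|\le\rho_t$, then $j\in H$.*

*Proof.* The deleted run is independent of $X_j$. Hence $\Pr(j\in H)\le\sum_te^{-x_t}$, where $x_t=\max\{L/q^2,\ n/(2K_1^2Q_t)\}$. Since $xe^{-x}$ decreases for $x\ge1$, we have $e^{-x_t}=O(Le^{-L/q^2}Q_t/n)$. Thus $E|H|=O(pLe^{-L/q^2})=o(s/L^2)$, and Markov's inequality applies.

If $j$ is first used at step $t$, the two runs agree before step $t$. If $|X_j^{\mathrm T}r_t^{[j]}|<n\theta_t$, the deleted solution would solve the full problem, and every solution would have $\hat\beta_j=0$. ∎

### Proof of theorem 1

Constants $C$ depend only on $\gamma$, and in particular not on $\kappa$.

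*Step 1: Deterministic bounds.* Put $\tau_j=(1-j/n)|\beta_j^*|$ and $V_{s+1}=\sigma^2$. The $\tau_j$ decrease, and $\gamma|\beta_j^*|/2\le\tau_j\le|\beta_j^*|$. The hypothesis gives
$$2L(n-k)V_k\le q^{12}n^2\tau_k^2\qquad(k\le s). \tag{8}$$
Taking $k=s$ shows that the interval in (5) contains $[q^3\tau_s,q\tau_s]$, so $T$ exists. Define
$$A_t=\{j\le s:\tau_j\ge\theta_t/q^2\}=\{1,\ldots,k_t\},\qquad Q_t=\frac{\sigma^2}{\theta_t^2}+\sum_{j\le s}\min\Big\{\frac{\beta_j^{*2}}{\theta_t^2},\frac{\theta_t}{|\beta_j^*|}\Big\}.$$
For $t\le T$, we claim that
$$Q_t\le Cn/L,\qquad Q_{t-1}\le Q_t/q,\qquad\sum_{u\le T}Q_u\le Cn,\qquad V_{k_t+1}\le C\theta_t^2Q_t. \tag{9}$$

By (3), the coefficients with $|\beta_j^*|\le x$ have sum of squares at most $nx^2/(2L)$. So at most $2n/L$ magnitudes lie in $(x/2,x]$. A dyadic sum gives the first claim, since $\sigma^2/\theta_t^2\le n/(\gamma L)$ by (5). The second claim is immediate. For the third, each coefficient contributes at most $2/(1-q)$, and the noise terms form a geometric series. The fourth holds because $|\beta_j^*|\le C\theta_t$ outside $A_t$.

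*Step 2: A good event.* The least squares residual of $y$ on the first $k$ predictors has squared norm distributed as $V_{k+1}\chi^2_{n-k}$, where $n-k\ge\gamma n/2$. With high probability, this is at most $q^{-2}(n-k-1)V_{k+1}$ for all $0\le k\le s$. Let $\tilde r_t$ be this residual for $k=k_t$. Use (8) if $k_t<s$ and (5) if $k_t=s$, together with (9). For a constant $K_1=K_1(\gamma)$, we obtain
$$\|\tilde r_t\|\le\min\big\{q^2n\theta_t/\sqrt{2L},\ (K_1-1)\theta_t\sqrt{nQ_t}\big\}\qquad(t\le T). \tag{10}$$

Next, put $M=\lceil n/\sqrt L\rceil$ and $\delta^2=L^{-1/4}\min\{1,s\sqrt L/n\}$. Consider $0\le k\le s$ and a set $J$ with $|J\cap S|\le2M$ and $|J\setminus S|\le s/L^2$. Let $A'=\{1,\ldots,k\}\setminus J$ and $\nu=n-|A'|$. Let $P$ project onto the orthogonal complement of the columns in $A'$, and put
$$\zeta=\sigma\epsilon+\sum_{k<j\le s,\ j\notin J}X_j\beta_j^*.$$
We claim that with high probability, for all such $(k,J)$,
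$$\|X_J^{\mathrm T}PX_J-\nu I\|\le\delta n,\qquad\|X_J^{\mathrm T}P\zeta\|\le\delta n\sqrt{V_{k+1}}. \tag{11}$$

Note that $\delta^2n\ge\max\{sL^{-1/4},L^{1/4}\}$. The choices of $k$ and $J\setminus S$ contribute $\log(s+1)+O(s/L)$ to the logarithm of the number of pairs. If $s\le2M$, then $\delta^2n\ge sL^{1/4}/4$, and $J\cap S$ contributes at most $s$. Otherwise $\delta^2n=nL^{-1/4}$, and $J\cap S$ contributes $O(nL^{-1/2}\log L)$. In both cases the total is $o(\delta^2n)$, and so is $|J|+1$.

For each pair, $P$, $X_J$ and $\zeta$ are independent. Apply the singular value bound, with $x=\delta\sqrt n/6$, to the projection of $X_J$ augmented by the standardized vector $\zeta$ (omitted if $\zeta=0$). A union bound proves (11).

We now work on the event where (10), (11), Lemma 4, $\|\epsilon\|\le2\sqrt n$ and $|H|\le s/L^2$ all hold. We prove by induction on $t\le T$ that
$$F_t\subset H\quad\text{and}\quad\|r_u\|\le\rho_u\ \text{ for all }u\le t. \tag{12}$$
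For sufficiently negative $t$, we have $\hat\beta^{(t)}=0$ and $A_t=\emptyset$, so (12) follows from (10).

*Step 3: Almost all large coefficients are found.* Assume (12) at step $t$. Write
$$A=A_{t+1},\quad k=|A|,\quad w=w^{(t)},\quad h=\beta^*-\hat\beta^{(t)},\quad z=X^{\mathrm T}r_t.$$
By (7), $X_{S\cup H}$ has smallest singular value at least $c\sqrt n/2$. Since $X(\beta^*-\hat\beta^{(u)})=r_u-\sigma\epsilon$, we get
$$\|\beta^*-\hat\beta^{(u)}\|^2\le C\theta_t^2Q_t\qquad(u=t-1,t). \tag{13}$$
Let $E=\{j\in A:|\hat\beta_j^{(t)}|<(1-q)|\beta_j^*|/2\}$. By (13), $|E|\le CQ_t$. We will improve this to
$$|E|\le C\delta^2Q_t. \tag{14}$$

Let $J$ be the union of four sets: $E$; $F_t$; the $M$ indices in $A$ with the largest $w_j$ (all of $A$ if $k\le M$); and the indices in $S\setminus A$ with $\hat\beta_j^{(t)}\ne0$.

We count the last set in two parts. An index with $w_j<1/2$ has $|\hat\beta_j^{(t-1)}|>\kappa\theta_t$, and by (9) and (13) there are at most $CQ_t/\kappa^2$ of these. An index with $w_j\ge1/2$ has $|z_j|\ge n\theta_t/2$, and since $\|z_S\|^2\le9n\rho_t^2$ there are at most $CQ_t$ of these. Thus $|J\cap S|\le2M$ for large $L$, and (11) applies.

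By (13), all but $CQ_t$ indices in $A$ have $w_j\le2\theta_t/|\beta_j^*|$. Hence $\|w_A\|_1\le CQ_t$. If $M\ge s$, then $A'$ is empty. Otherwise $\delta^2=L^{-1/4}$, and
$$\|w_{A'}\|^2\le\|w_A\|_1^2/M\le CQ_t/\sqrt L\le C\delta^2Q_t.$$
Since $|z_j|\le n\theta_tw_j$, in both cases
$$\|(I-P)r_t\|\le\frac{\|z_{A'}\|}{c\sqrt n}\le C\delta\theta_t\sqrt{nQ_t}.$$
By the choice of $J$, we also have $Pr_t=P(X_Jh_J+\zeta)$. Now (9), (11) and (13) yield
$$\|z_E-\nu h_E\|\le3\sqrt n\|(I-P)r_t\|+\delta n\big(\|h\|+\sqrt{V_{k+1}}\big)\le C\delta n\theta_t\sqrt{Q_t}.$$
For $j\in E$, we have $|h_j|\ge(1+q)|\beta_j^*|/2$ and $\nu|\beta_j^*|\ge n\tau_k\ge n\theta_t/q$, while $|z_j|\le n\theta_t$. Hence $|z_j-\nu h_j|\ge(1-q)n\theta_t/2$, which proves (14).

*Step 4: Closing the induction.* Let $t<T$. On $A\setminus E$, we have $w_j^{(t+1)}\le C\kappa\theta_t/|\beta_j^*|$. Once $\delta\le\kappa$, (14) gives
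$$\|w_A^{(t+1)}\|^2\le C\kappa^2Q_{t+1}\le C\kappa^2n/L.$$
For small $\kappa$, Lemma 5 applies with $F=F_t$ and with $\tilde\beta$ equal to the least squares fit on $A$. It gives
$$\|r_{t+1}\|\le\|\tilde r_{t+1}\|+C\kappa\theta_{t+1}\sqrt{nQ_{t+1}}.$$
By (9) and (10), this is at most $\rho_{t+1}$ if $\kappa$ is below a constant depending on $\gamma$.

The same argument bounds $\|r_{t+1}^{[j]}\|$ for each null $j\notin F_t$, because the deleted run has the same weights and $\tilde\beta$ is feasible for it. Lemma 6 then gives $F_{t+1}\subset H$. This proves (12).

Since $A_{T+1}=S$, (14) shows that the support of $\hat\beta^{(T)}$ misses at most $C\delta^2n/L\le CsL^{-3/4}$ true predictors. If $\sigma=0$, the whole argument holds with $T=\infty$, and (13) gives convergence. This proves (a).

*Step 5: Debiasing.* The condition in (b) implies (5). Write $\theta=\theta_T$, and note that $K=48/c^2$. Gaussian tail bounds give, with high probability,
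$$\|X^{\mathrm T}(y-X\beta^o)\|_\infty\le4\sigma\sqrt{n\log p}\le\frac{4n\theta}{K},\qquad\|\beta^o-\beta^*\|_\infty\le\frac{2\sigma\sqrt{\log p}}{c\sqrt n}\le\theta.$$
For the current iterate, let $e_1$ count the true predictors with $|\hat\beta_j|\le\theta$, and let $e_2$ count the null predictors with $|\hat\beta_j|>\theta$. Put $\omega=\sqrt{e_1}+4\sqrt{e_2}/K$. Since $(1-q)K>2$, (12) and (14) show that initially $\omega=o(\sqrt{n/L})$.

Let $\Delta$ be the next iterate minus $\beta^o$, and let $\ell$ be the $\ell_1$ norm of $\Delta$ on the penalized null predictors. The optimality conditions and $X_S^{\mathrm T}(y-X\beta^o)=0$ give
$$\|X\Delta\|^2+n\theta\ell/2\le n\theta\omega\|\Delta\|.$$
By (7),
$$c\sqrt n\|\Delta\|\le(n\theta\omega\|\Delta\|)^{1/2}+\sqrt{2L}\,(2\omega+\sqrt{e_2})\|\Delta\|.$$
The last term is at most half of the left side, so $\|\Delta\|\le4\theta\omega/c^2$.

A true predictor counted in the next $e_1$ has $|\Delta_j|\ge K\theta/2$. A null predictor counted in the next $e_2$ has $|\Delta_j|>\theta$. The next value of $\omega$ is therefore at most $6\|\Delta\|/(K\theta)\le\omega/2$. After $O(\log n)$ steps, $\omega<4/K$. This forces $\omega=0$, and then $\Delta=0$ at all later steps. ∎

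### Proof of proposition 1

For a unit vector $u$, the half–space $\{x:x^{\mathrm T}u\ge\sqrt{L/2}\}$ has Gaussian measure $\pi_0\ge e^{-L/3}$ for large $L$. We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). It bounds the probability that one of these half–spaces contains fewer than $p\pi_0/2$ columns by
$$4\{2ep/(n+1)\}^{n+1}e^{-p\pi_0/16}.$$
This tends to zero because $s\le n\le sL$.

At most $nD<p\pi_0/2$ predictors are ever used. Consider a step with residual $r$ and finite common penalty $\lambda$. Some unused $j$ satisfies $\sqrt{L/2}\,\|r\|\le|X_j^{\mathrm T}r|\le\lambda$. Each newly used predictor has $|X_j^{\mathrm T}r|=\lambda$. On the event $\|X_S\|\le3\sqrt n$, at most $9n\|r\|^2/\lambda^2\le18n/L$ of them are true. The total over $D$ steps is at most $s/2$. ∎

### Proof of theorem 2

Place the $s$ coefficients at uniformly random distinct positions. We continue to index the true predictors by rank, although the procedure sees only their positions. Put
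$$A=\{1,\ldots,k-1\},\quad G_1=\{k,\ldots,s\},\quad m=\lfloor s/L^3\rfloor+1,\quad\alpha=1+\gamma/8.$$

*Step 1: Reduction to a likelihood ratio bound.* Suppose that there is an event $\mathcal A$, determined by $X_A$ and of high probability, with the following property. For every $B\subset G_1$ with $m\le|B|\le2m$, the law of $(y,X_A,X_B)$ has a density $\Lambda$ with respect to some law $\mathbb Q$. Under $\mathbb Q$, the matrix $X_B$ is standard Gaussian and independent of $(y,X_A)$, and
$$E_{\mathbb Q}(\Lambda^\alpha\mathbf 1_{\mathcal A})\le\exp\{\alpha(\alpha-1)(1-\gamma/2)|B|L\}. \tag{15}$$
We show that the working set then contains fewer than $m$ elements of $G_1$ with high probability.

Let $G_0$ consist of $A$ and the null predictors. Let $\mathcal E_B$ be the event that $B\subset W(G_0\cup B)$ and $|W(G_0\cup B)|\le N$. This event does not involve the columns in $G_1\setminus B$.

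Extend $\mathbb Q$ by the independent null columns and positions. Under $\mathbb Q$, condition on the labelled data in $G_0\cup B$ and on the positions of $A$. The positions of $B$ are then uniform among the remaining $p-s+|B|$ positions. Hence
$$\mathbb Q(\mathcal E_B)\le\{N/(p-s)\}^{|B|}\le\{2e^{-(1-\gamma/4)L}\}^{|B|}.$$
We have $\alpha(1-\gamma/2)\le1-3\gamma/8$ and $1-1/\alpha\ge\gamma/9$. Hölder's inequality therefore gives
$$\Pr(\mathcal E_B\cap\mathcal A)\le\{E_{\mathbb Q}(\Lambda^\alpha\mathbf 1_{\mathcal A})\}^{1/\alpha}\,\mathbb Q(\mathcal E_B)^{1-1/\alpha}\le\big(2e^{-\gamma^2L/72}\big)^{|B|}.$$
There are at most $(eL^3)^i$ sets $B$ of size $i\ge m$. Thus with high probability no $\mathcal E_B$ occurs, and Lemma 2 gives the claim.

*Step 2: Verification of (15).* Put $R=V_k/\beta_k^{\circ2}$. The hypotheses imply
$$2LR\ge\gamma n^*,\qquad n-k\le2(1-\gamma)LR.$$
Hence $R\to\infty$, $m=o(R)$ and $n\le2LR/\gamma$.

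Add independent $\mathrm N(0,\varsigma^2)$ variables to the coefficients in $A$, where $\varsigma=L^{-1/4}|\beta_k^\circ|$. Condition each to have magnitude at most $L^{-1/8}|\beta_k^\circ|$. The conditioning multiplies densities by at most $(1-e^{-L^{1/4}/2})^{-s}\le e^m$. Since $m=o(|B|L)$, it suffices to prove (15) without the conditioning, with $1-3\gamma/4+o(1)$ in place of $1-\gamma/2$.

Without the conditioning, $y$ given $(X_A,X_B)$ is normal with mean $X_A\beta_A^\circ+X_B\beta_B^\circ$ and covariance
$$\Sigma=\Sigma_0-\|\beta_B^\circ\|^2I,\qquad\Sigma_0=V_kI+\varsigma^2X_AX_A^{\mathrm T}.$$
Define $\mathbb Q$ by deleting $X_B\beta_B^\circ$ from the mean. We have $\|\beta_B^\circ\|^2\le|B|\beta_k^{\circ2}=o(V_k)$. Integrating over $y$ and then over $X_B$ gives
$$E_{\mathbb Q}(\Lambda^\alpha|X_A)=\det\{I-\alpha(\alpha-1)\|\beta_B^\circ\|^2\Sigma^{-1}\}^{-1/2}\le\exp\Big\{\frac{1+o(1)}2\alpha(\alpha-1)|B|\beta_k^{\circ2}\,\mathrm{tr}\,\Sigma_0^{-1}\Big\}.$$

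Let $\mathcal A=\{\beta_k^{\circ2}\,\mathrm{tr}\,\Sigma_0^{-1}\le2(1-3\gamma/4)L\}$. It remains to show that $\mathcal A$ has high probability. Put $d=\lceil RL^{3/4}\rceil$, and let $\Gamma$ consist of the first $k'=(k-1-d)_+$ columns of $X_A$. Then
$$\beta_k^{\circ2}\,\mathrm{tr}\,\Sigma_0^{-1}\le\frac{n-k+1+d}{R}+\sqrt L\,\mathrm{tr}(\Gamma^{\mathrm T}\Gamma)^{-1}.$$
The first term is at most $2(1-\gamma)L+O(L^{3/4})$. The second vanishes if $k'=0$. Otherwise, the inverse Wishart formula shows that its mean is
$$\frac{\sqrt L\,k'}{n-k'-1}\le\frac{\sqrt L\,n}{d}=O(L^{3/4}).$$
Markov's inequality gives $\Pr(\mathcal A)\to1$.

The conclusion thus holds on average over the positions and perturbations, and hence for some choice of them. ∎

### Proof of theorem 3

*(a)* Constants may now depend on $\gamma$, $C_0$ and $f$. Take $\delta\le\kappa$. We may assume that $\bar k=k^*(n/(1+\gamma))\ge1$. Since $I(1)\le1$, this gives $n\ge2sL/C_0$.

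Let $T$ be the first step with $\theta_T\le q|\beta_{\bar k}^*|$, and put $A_t=\{j:|\beta_j^*|\ge\theta_t/q^2\}$. Apply Lemma 6 with $Q_t=\theta_t^{-2}$ and $K_1^2=3+\sigma_f^2(1)$.

Consider sets $J\supset S$ with $|J\setminus S|\le s/L^2$, unit vectors $e$ supported on $J$, and the finitely many functions $g$ of Lemma 3, including $g_*$. The three quantities
$$X_J^{\mathrm T}X_J/n,\qquad X_J^{\mathrm T}g(y,Xe)/n,\qquad\|g(y,Xe)\|^2/n$$
are within $o(1)$ of their means in norm, uniformly and with high probability. For the first, use the singular value bound and a union over the $e^{O(s/L)}$ sets $J$. For the others, take nets of fixed mesh for $e$ and for a unit test vector. These have $e^{O(s)}=e^{o(n)}$ points. At each point we have an average of independent sub–Gaussian variables, so a fixed deviation has probability $e^{-\Omega(n)}$. The Lipschitz property of $g$ extends the bound from the nets.

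Put $\mu=e^{\mathrm T}\beta^*$. Then $(x^{\mathrm T}\beta^*,y,x^{\mathrm T}e)$ has the law of $(U,Y,U_\mu)$, and $E\{xg(y,x^{\mathrm T}e)\}$ lies in the span of $e$ and $\beta^*$. The first inequality in (6) says that this vector is within $\delta$ of $\beta^*$. Also $E\{xg_*(y)\}=\beta^*$, so $\hat\mu-\mu=o(1)$ uniformly. Finally, $1-\mu^2$ is the squared distance from $\beta^*$ to the line through $e$.

Take $J=S\cup H$. The preceding facts show that, whenever $F_t\subset H$,
$$\|X_J^{\mathrm T}\tilde y^{(t+1)}/n-\beta_J^*\|\le2\delta,\qquad\|\tilde y^{(t+1)}\|^2/n\le1+\sigma_f^2\big(1\wedge\|\hat\beta^{(t)}-\beta^*\|^2\big)+2\delta. \tag{16}$$

We prove $F_t\subset H$ by induction; it is trivial for sufficiently negative $t$. Assume it at step $t$. For $u\le t$, the optimality conditions say that $\hat\beta_J^{(u)}$ is the soft threshold of $\hat\beta_J^{(u)}+X_J^{\mathrm T}r_u/n$ at the levels $\theta_uw_j^{(u)}$. By (16), that vector is within $2\delta+o(1)\|\hat\beta^{(u)}\|$ of $\beta_J^*$. Soft thresholding is nonexpansive, so $\|\hat\beta^{(u)}\|$ is bounded and
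$$\|\hat\beta^{(u)}-\mathrm{soft}(\beta^*;\theta_uw^{(u)})\|\le3\delta. \tag{17}$$
By A2, all but $C\delta^2s$ indices in $A_{u+1}$ therefore have $|\hat\beta_j^{(u)}|\ge(1-q)|\beta_j^*|/2$. Hence
$$\|w^{(u+1)}_{A_{u+1}}\|^2\le C\kappa^2s. \tag{18}$$
Let $k=|A_t|$, and note that $\theta_t\le C/\sqrt s$ if $k>0$. Using (17) at $u=t$ and (18) at $u=t-1$, we obtain $\|\hat\beta^{(t)}-\beta^*\|^2\le v_{k+1}+C\kappa$.

Suppose that $t<T$, so that $k<\bar k$. Let $\tilde\beta$ be the restriction of $\beta^*$ to $A_t$. Expanding the square and using (16) and the uniform continuity of $\sigma_f^2$, we find
$$\frac{\|\tilde y^{(t+1)}-X\tilde\beta\|^2}{n}\le\frac1{I(v_{k+1})}+\varpi(\kappa)\le\frac{q^6n\theta_{t+1}^2}{2L}+\varpi(\kappa),$$
where $\varpi(\kappa)\to0$ as $\kappa\to0$. The second inequality uses $k+1\le\bar k$ and $|\beta_{k+1}^*|<\theta_{t+1}/q^3$.

The ratio $n\theta_{t+1}^2/L$ is bounded away from zero. For small $\kappa$, this residual thus has norm at most $q^2n\theta_{t+1}/\sqrt{2L}$. Lemma 5 and (18) then give $\|r_{t+1}\|\le qn\theta_{t+1}/\sqrt{2L}$. Also $\|r_{t+1}\|\le\|\tilde y^{(t+1)}\|\le K_1\sqrt n$. Both bounds hold as well for $r_{t+1}^{[j]}$ with $j\notin S\cup F_t$. Lemma 6 gives $F_{t+1}\subset H$.

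Finally, $A_{T+1}$ contains the first $\bar k$ predictors. By (17), the support of $\hat\beta^{(T)}$ misses at most $C\delta^2s\le\delta s$ of them.

*(b)* Let $k=k^*(n/(1-\gamma))+1$. The claim is trivial if $s-k=o(s)$. By passing to subsequences, we may assume that $v_k$ is bounded away from zero. By the definition of $k$,
$$n\beta_k^{*2}I(v_k)\le2(1-\gamma)L.$$
We apply Step 1 of the proof of Theorem 2, with no perturbation and with $\mathcal A$ the sure event. Let $\mathbb Q$ be the product of the laws of $(y,X_A)$ and $X_B$.

For one observation, put
$$Z=v_k^{-1/2}\sum_{j\ge k}x_j\beta_j^*,\qquad Z'=x_B^{\mathrm T}\beta_B^*/\|\beta_B^*\|.$$
Their correlation is $\varrho=\|\beta_B^*\|/\sqrt{v_k}=o(1)$. By Mehler's formula, their joint density relative to independence is $\sum_{i\ge0}\varrho^ih_i(Z)h_i(Z')$, where the $h_i$ are the orthonormal Hermite polynomials. Hypercontractivity gives $\|h_i\|_3\le2^{i/2}$, so this density is $1+\varrho ZZ'+O(\varrho^2)$ in $L^3$.

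Given $x_A$, the response depends on the other predictors only through $Z$. The likelihood ratio $\Lambda_1$ of one observation is therefore the conditional expectation of this density given $(y,x_A,x_B)$, taken with $x_B$ independent of $(y,x_A,Z)$. Thus
$$\Lambda_1=1+\varrho Z'E(Z|y,x_A)+O(\varrho^2)\quad\text{in }L^3(\mathbb Q).$$
For $x\ge-1$ and $1\le\alpha\le2$, we have $(1+x)^\alpha\le1+\alpha x+\alpha(\alpha-1)x^2/2+|x|^3$. Since $E_{\mathbb Q}\Lambda_1=1$, it follows that
$$E_{\mathbb Q}\Lambda_1^\alpha\le1+\tfrac12\alpha(\alpha-1)\|\beta_B^*\|^2I(v_k)+O(\varrho^3).$$
Now $n\|\beta_B^*\|^2I(v_k)\le2(1-\gamma)|B|L$. Lemma 3 gives $I(v_k)\ge I(1)$, so $n\varrho^3=o(|B|L)$. Taking the $n$th power proves (15). The working set therefore contains at most $k-1+s/L^3$ true predictors with high probability. ∎

### Proof of corollary 1

Guo et al. (2005) showed that the derivative of the mutual information across a Gaussian channel, with respect to the signal–to–noise ratio, is half the minimum mean squared error. The variable $U_\mu$ observes $U$ at the ratio $1/v-1$. The error is $v$ unconditionally, and $v-v^2I(v)$ given $Y$. Subtracting the two identities shows that the mutual information between $U_\mu$ and $Y$ is $\frac12\int_v^1I$. Letting $v\to0$ gives $\mathcal I=\frac12\int_0^1I$, by data processing and lower semicontinuity.

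The function $I$ is uniformly continuous and bounded away from zero. Hence A1 and A2 hold, and $\beta_k^{*2}I(v_k)=(2+o(1))\mathcal I/s$ uniformly in $k$. Theorem 3(a) gives the first claim.

For the second, place the coefficients at random. The data carry at most $n\mathcal I$ nats of information about $S$. There are at least $e^{sL}$ possible supports, and at most $e^{(2\delta+o(1))sL}$ of them are within $2\delta s$ errors of a given set. Fano's inequality therefore requires $n\mathcal I\ge(1-2\delta-o(1))sL$. ∎

## REFERENCES

Anthony, M., and Shawe-Taylor, J. (1993), "A result of Vapnik with applications," *Discrete Applied Mathematics*, 47, 207–217.

Armagan, A., Dunson, D. B., and Lee, J. (2013), "Generalized double Pareto shrinkage," *Statistica Sinica*, 23, 119–143.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. (2022), "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," *Advances in Neural Information Processing Systems*, 35.

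Barbier, J., Dia, M., and Macris, N. (2019), "Universal sparse superposition codes with spatial coupling and GAMP decoding," *IEEE Transactions on Information Theory*, 65, 5618–5642.

Biró, C., Howard, D. M., Keller, M. T., Trotter, W. T., and Young, S. J. (2010), "Interval partitions and Stanley depth," *Journal of Combinatorial Theory, Series A*, 117, 475–482.

Candès, E. J., Wakin, M. B., and Boyd, S. P. (2008), "Enhancing sparsity by reweighted $\ell_1$ minimization," *Journal of Fourier Analysis and Applications*, 14, 877–905.

Celentano, M., Montanari, A., and Wu, Y. (2020), "The estimation error of general first order methods," *Proceedings of the 33rd Conference on Learning Theory*.

Chandrasekaran, V., Recht, B., Parrilo, P. A., and Willsky, A. S. (2012), "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, 12, 805–849.

Davidson, K. R., and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

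Donoho, D. L., and Tanner, J. (2009), "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the American Mathematical Society*, 22, 1–53.

Fan, J., Xue, L., and Zou, H. (2014), "Strong oracle optimality of folded concave penalized estimation," *The Annals of Statistics*, 42, 819–849.

Fletcher, A. K., Rangan, S., and Goyal, V. K. (2012), "Ranked sparse signal support detection," *IEEE Transactions on Signal Processing*, 60, 5919–5931.

Gamarnik, D., and Zadik, I. (2022), "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *The Annals of Statistics*, 50, 880–903.

Gärtner, B., Matoušek, J., Rüst, L., and Škovroň, P. (2008), "Violator spaces: Structure and algorithms," *Discrete Applied Mathematics*, 156, 2124–2141.

Goh, G., and Dey, D. K., "Bayesian Modeling of Sparse High–Dimensional Data using Divergence Measures," manuscript, University of Connecticut.

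Gordon, Y. (1988), "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Mathematics*, 1317, 84–106.

Guo, D., Shamai, S., and Verdú, S. (2005), "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

Joseph, A., and Barron, A. R. (2014), "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Transactions on Information Theory*, 60, 919–942.

Khajehnejad, M. A., Xu, W., Avestimehr, A. S., and Hassibi, B. (2011), "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396.

Morita, K., Ricci-Tersenghi, F., and Ohzeki, M. (2026), "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511.

Rangan, S. (2011), "Generalized approximate message passing for estimation with random linear mixing," *IEEE International Symposium on Information Theory*, 2168–2172.

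Takeuchi, K. (2024), "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.

Wang, Z., Liu, H., and Zhang, T. (2014), "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *The Annals of Statistics*, 42, 2164–2201.

Wen, J., Zhang, R., and Yu, W. (2020), "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071.

Zhang, T. (2013), "Multi-stage convex relaxation for feature selection," *Bernoulli*, 19, 2277–2293.

Zou, H. (2006), "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, 101, 1418–1429.
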